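# Minimax surrogate-assisted prediction of a missing outcome with unknown indices and a nonsmooth missing mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

An informative surrogate makes the imputation model for a missing outcome depend on only $d$ linear indices. The best predictor from baseline covariates alone, $m(x)=E[Y\mid X=x]$, can still depend on all $p$ covariates. We determine how many observed outcomes are needed to estimate it.

We assume a bounded outcome missing at random, a design density bounded above and below on a cube, and $r$ continuous surrogates with nondegenerate loadings on the unknown indices. The response rate is at most one half. The propensity is unknown and need only be measurable and bounded below by a multiple of that rate. Let the link be $s$-Hölder, let $m$ be $\alpha$-Hölder, and put $\sigma=\max(s,\alpha)$. With about $N$ subjects and $n$ respondents, the minimax integrated squared error on an interior cube is of order

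$$N^{-2\alpha/(2\alpha+p)}+n^{-2\sigma/(2\sigma+d-r)}+\frac{\log n}{n}+n^{-2s/d+o(1)}.$$

When the last term is negligible, each surrogate removes one dimension from the cost of the missing outcomes. If $d=r$ and $s>d/2$, that cost is $\log n/n$. We also show that this rate cannot be reached by averaging an imputation model built from the complete cases alone.

## 1 Introduction

Deciding on an elective operation requires a prediction based on what is known beforehand. The patient-reported outcomes needed to build that prediction are often returned by a minority of patients, whereas related measurements are recorded for nearly everyone. Park, Liang, Zhao and Zhong (2022) call such a measurement $Z$ an *informative surrogate* if the outcome $Y$ depends on $Z$ and the covariates $X$ only through $d$ linear combinations. The imputation model $Q(z,x)=E[Y\mid Z=z,X=x]$ is then $d$-dimensional.

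As their Remark 1 explains, $Q$ is unsuitable as the predictor, because $Z$ may be unavailable when the prediction is needed. They use it to infer the coefficients of a possibly misspecified generalized linear model. We ask what an informative surrogate does for the best predictor itself, $m(x)=E[Q(Z,X)\mid X=x]$. A first guess is that $n$ respondents leave a squared error of $n^{-2s/(2s+d)}$, the optimal rate for $Q$ (Stone, 1982).

The closest earlier result is that of Xia and Wainwright (2024). For outcomes missing completely at random, they fit an imputation model to the complete cases and regress the imputed values on $X$. Their Theorem 1 bounds the error by a full-data term plus the error of the imputation model after averaging over $Z$ given $X$. They observe that averaging can reduce this error considerably, and their theorem leaves it to be bounded for the learner at hand. Su, Zhou and Huang (2026) study a related two-step nonparametric regression with calibrated predictions. Hou, Guo and Cai (2023) and Chen, Yan and Zhang (2026) use surrogates for generalized linear and linear targets.

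It is classical that integrating an undersmoothed regression estimate over $r$ known coordinates removes $r$ dimensions from its variance (Newey, 1994; Linton and Nielsen, 1995). That theory uses known coordinates and a smooth design. Here the respondents' design is distorted by an arbitrary propensity, and the indices are unknown. They cannot be estimated uniformly well, since the link may be almost flat. Methods that adapt to unknown indices (Goldenshluger and Lepski, 2009; Lepski and Serdyukova, 2014) aim at the slower rate for $Q$ itself.

In this work we find the minimax exponents for $m$, for all $s,\alpha>0$ and $1\le r\le d\le p$, under the conditions summarized in the abstract and stated in Section 3. The rate is exact up to constants whenever $s/d>\sigma/(2\sigma+d-r)$, which for $\alpha\le s$ means $s>r/2$. The main tool is an inequality for sums of two index functions that is uniform in the angles between their index spaces. It lets us compare candidate indices through their predictions without identifying the true one. When $d=r$ and $s>d/4$, we also prove that averaging any complete-case imputation model loses a power of $n$. To our knowledge these results are new.

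Section 2 constructs the estimator, Section 3 states the risk bounds, and Section 4 discusses their limits. All proofs are in the Supplemental Materials.

## 2 Method

Let $1\le r\le d\le p$ and $\widetilde X=(Z,X)\in\Omega=[0,1]^r\times[0,1]^p$. The setting of Park et al. has $r=1$. We observe $2N$ independent copies of $(\widetilde X,R,RY)$, where $R$ is the response indicator. Write

$$\pi_R(\widetilde x)=P(R=1\mid\widetilde X=\widetilde x),\qquad \rho=P(R=1),\qquad n=N\rho .$$

Define $Ku(x)=E[u(\widetilde X)\mid X=x]$, so that $m=KQ$. For functions of $x$, $\|\cdot\|$ is the Lebesgue $L_2$ norm on $D=[1/4,3/4]^p$.

Fix $\Lambda\ge2$. Let $\mathcal G$ be the set of $(r+p)\times d$ matrices $\Gamma$ of the form

$$\Gamma^\top\widetilde x=(z+Ax,\;Bx),\qquad \|A\|_{\rm op}\le\Lambda,\quad BB^\top=I_{d-r}.$$

We suppose that $Q(\widetilde x)=g(\Gamma^{*\top}\widetilde x)$ for an unknown $\Gamma^*\in\mathcal G$. This form expresses nondegenerate loadings. If an index matrix has orthonormal columns and its $r\times d$ surrogate block has all singular values at least $1/\Lambda$, then its column space has a basis in $\mathcal G$.

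### 2.1 First step: imputation along two candidate indices

For $\Gamma,\Gamma'\in\mathcal G$ and a pair of functions $\theta=(G,G')$ on $\mathbb R^d$, put

$$v_\theta(\widetilde x)=G(\Gamma^\top\widetilde x)+G'(\Gamma'^\top\widetilde x).$$

This model contains $Q$ if either candidate is correct. We need to know that the second candidate does not destroy the gain from averaging over $z$.

With several surrogates, the corners of $[0,1]^r$ need care. Define

$$t_i(z)=\min(z_i,1-z_i),\qquad \omega(z)=\max_k\prod_{i\ne k}t_i(z).$$

For $j\ge0$ let

$$\mathcal Z_j=\{z\in[0,1]^r:\omega(z)\ge2^{-j}\},\qquad S_j=\mathcal Z_j\setminus\mathcal Z_{j-1},\qquad L_j=2^j(j+1)^r,$$

with $\mathcal Z_{-1}=\emptyset$. For one surrogate, $S_0=[0,1]$ and the index $j$ can be ignored throughout.

**Theorem 1.** *Let $D'$ be a closed cube in the interior of a cube $D''\subset[0,1]^p$. There is a constant $C$, depending only on these cubes, $\Lambda$ and the dimensions, such that*

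$$H^{-p}\int_{\mathcal Z_j\times T}v_\theta^2\;\le\;C\,L_j\,H^{-(d-r)}\int_{\mathcal Z_{j+2r}\times D''}v_\theta^2$$

*for all $\Gamma,\Gamma'\in\mathcal G$, all bounded Borel $G,G'$, all $j\ge0$, and every cube $T\subset D'$ of side $H$.*

For a general function the factor on the right would be $H^{-p}$. The constant does not deteriorate when the candidates approach each other and the two summands nearly cancel.

**Remark 1.** If $\Gamma^\top\xi=0$ and $\Gamma'^\top\xi'=0$, then

$$v_\theta(\widetilde x)=v_\theta(\widetilde x+\xi)+v_\theta(\widetilde x+\xi')-v_\theta(\widetilde x+\xi+\xi').\tag{1}$$

This is the Boolean-sum identity of approximation theory (Gordon, 1971). Averaging it over $\xi$ and $\xi'$ produces signed weights that balance every function of either index. They play the role of the weighting functions in Theorem 1 of Park et al., for two index matrices at once. They appear only in the proof and are never estimated.

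Fix an integer $\ell>s$. At bandwidth $h$, let $G$ and $G'$ range over the real trigonometric polynomials with period $4(1+\Lambda\sqrt p)$ and degree at most $1/h$ in each variable. In terms of their Fourier coefficients, set

$$\operatorname{pen}(\theta)=h^{2\ell}\sum_\nu(1+|\nu|)^{2\ell}\big(|G_\nu|^2+|G'_\nu|^2\big).$$

Let $\widehat v_h=v_{\widehat\theta}$, where $\widehat\theta$ is the unique minimizer of

$$\frac1n\sum_{i\le N}R_i\{Y_i-v_\theta(\widetilde X_i)\}^2+\operatorname{pen}(\theta).$$

We use wider bandwidths near the corners. With $h_j=2^{j/(2s)}h$ and $j_*=\lfloor s\log_2(1/h)\rfloor$, define

$$\widehat Q_{\Gamma\Gamma'}(z,x)=\sum_{j=0}^{j_*}1\{z\in S_j\}\,\widehat v_{h_j}(z,x).$$

This estimator is symmetric in $\Gamma$ and $\Gamma'$.

### 2.2 Second step: averaging over the surrogates and selecting an index

Partition $D$ into cubes of side $H$. Let $\widehat Ku$ be the least squares fit of $u(\widetilde X_i)$ on $X_i$ by piecewise polynomials of degree $\lceil\alpha\rceil-1$. This fit uses all subjects with $i>N$ and $X_i\in D$, whether or not they responded. Set it to zero if the Gram matrix is singular.

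Put $\widehat m_{\Gamma\Gamma'}=\widehat K\widehat Q_{\Gamma\Gamma'}$. Given a finite list $\mathcal L\subset\mathcal G$, select

$$\widehat\Gamma\in\arg\min_{\Gamma\in\mathcal L}\ \max_{\Gamma'\in\mathcal L}\ \|\widehat m_{\Gamma\Gamma'}-\widehat m_{\Gamma\Gamma}\|.$$

A candidate is preferred if adding any rival changes its prediction little. The form of this rule follows Goldenshluger and Lepski (2009), and Cai and Low (2004) use pairwise estimators for linear functionals on unions of convex sets. The final estimator $\widehat m$ is $\widehat m_{\widehat\Gamma\widehat\Gamma}$ clipped to $[-1,1]$.

### 2.3 Implementation

We treat $d,s,\alpha,\Lambda$ and $\rho$ as known. Put $\sigma=\max(s,\alpha)$ and $e_n=n^{-2\sigma/(2\sigma+d-r)}$. For a small $\delta>0$, the default tuning is

$$h^{2s}=\max\{e_n,\,n^{-2s(1-\delta)/d}\},\qquad H^{2\alpha}\asymp\max\{e_n,\,N^{-2\alpha/(2\alpha+p)}\},\tag{2}$$

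with $\mathcal L$ a minimal $n^{-1/\min(s,1)}$-net of $\mathcal G$. The size of this net is polynomial in $n$. Neither the propensity nor any density is estimated.

## 3 Theoretical properties

Let $\mathcal H^s(\Lambda)$ be the class of functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $\Lambda$, those of the highest order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $\Lambda$.

**Assumption 1.** $|Y|\le1$, $Y\perp R\mid\widetilde X$, and $\pi_R\ge\rho/\Lambda$.

**Assumption 2.** $\widetilde X$ has a density $f$ with $1/\Lambda\le f\le\Lambda$ on $\Omega$.

**Assumption 3.** $Q(\widetilde x)=g(\Gamma^{*\top}\widetilde x)$ with $\Gamma^*\in\mathcal G$ and $g\in\mathcal H^s(\Lambda)$ on $\mathbb R^d$. Also $m\in\mathcal H^\alpha(\Lambda)$ on $[0,1]^p$.

**Assumption 4.** For a fixed $\delta\in(0,1)$,

$$h\le n^{-\delta},\quad h^{-d}\le n^{1-\delta},\quad h^{-2s}\le n,\quad H^{-p}\le N^{1-\delta},\quad |\mathcal L|\le n^{1/\delta}.$$

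Assumption 1 allows the response rate to tend to zero. Assumption 2 requires the surrogates to vary continuously given the covariates. Neither imposes smoothness on $\pi_R$ or $f$. Assumption 3 has no signal strength condition, so $\Gamma^*$ need not be identifiable. The default tuning satisfies Assumption 4 for small $\delta$ and large $n$.

Let $\mathcal P$ be the set of laws with response rate $\rho$ that satisfy Assumptions 1–3. The constants $c,C,n_0$ below depend only on $p,d,r,s,\alpha,\ell,\Lambda,\delta$.

**Theorem 2.** *Let $\Delta=\min_{\Gamma\in\mathcal L}\|\Gamma-\Gamma^*\|_{\rm op}^{\min(s,1)}$ and*

$$\varepsilon^2=h^{2s}+\Delta^2+\frac{\max(h,H)^{-(d-r)}+\log(2|\mathcal L|)}{n}.$$

*Under Assumptions 1–4, for $n\ge n_0$,*

$$E\|\widehat m-m\|^2\le C\Big(H^{2\alpha}+\frac1{NH^p}+\varepsilon^2\Big).$$

*If $K$ is known and used in place of $\widehat K$, then $E\|K\widehat Q_{\widehat\Gamma\widehat\Gamma}-m\|^2\le C\varepsilon^2$, with $H=0$ in the definition of $\varepsilon$.*

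To state the lower bound, define

$$\mathcal M=\inf_{\widetilde m}\sup_{\mathcal P}E\|\widetilde m-m\|^2,\qquad \psi_{n,N}=N^{-2\alpha/(2\alpha+p)}+n^{-2\sigma/(2\sigma+d-r)}+\frac{\log n}n .$$

**Theorem 3.** *If $\rho\le1/2$, then for every $\delta>0$ and $n\ge n_0$,*

$$\mathcal M\ge c\big\{\psi_{n,N}+n^{-2s(1+\delta)/d}\big\}.$$

**Corollary 1.** *If $\rho\le1/2$, then for every $\delta\in(0,1)$ and $n\ge n_0$,*

$$c\big\{\psi_{n,N}+n^{-2s(1+\delta)/d}\big\}\le\mathcal M\le C\big\{\psi_{n,N}+n^{-2s(1-\delta)/d}\big\}.$$

*In particular, $\mathcal M\asymp\psi_{n,N}$ if $s/d>\sigma/(2\sigma+d-r)$. This condition holds if $s>d/2$, and also if $s>r/2$ and $\alpha\le s$.*

The four terms have different sources:

- The term in $N$ would remain if every outcome were observed.
- The term with dimension $d-r$ comes from the index directions that involve no surrogate.
- The logarithm comes from the unknown index.
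- The term $n^{-2s/d+o(1)}$ comes from the roughness of the missing mechanism.

**Remark 2.** Take one surrogate, one index and $s>1/2$. The risk is then of order $N^{-2\alpha/(2\alpha+p)}+\log n/n$. By comparison, the optimal rate for $Q$ is no better than $n^{-2s/(2s+1)}$. If $\Gamma^*$ is known, Theorem 2 with $\mathcal L=\{\Gamma^*\}$ removes the logarithm. For $s\ge1$, so does an independent pilot estimate in $\mathcal G$ with mean squared error $O(1/n)$.

**Remark 3.** Park et al. suggest choosing among surrogates by the smallest reduced dimension. For prediction with a set of surrogates and $s>d/2$, Corollary 1 shows that the relevant quantity is $d-r$.

Our selection rule consults the distribution of the surrogates in the whole population before it fixes the imputation model. The last theorem shows that such information is needed.

**Theorem 4.** *Let $d=r$, $\rho\le1/2$ and $n\ge n_0$. Every estimator $\widetilde Q\in L_2(\Omega)$ that depends only on the complete cases $(R_i,R_i\widetilde X_i,R_iY_i)_{i\le2N}$ satisfies*

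$$\sup_{\mathcal P}E\|K\widetilde Q-m\|^2\ge c\,n^{-4s/(4s+d)}.$$

By Theorem 2, an imputation model selected with the help of $K$ attains $\log n/n+n^{-2s(1-\delta)/d}$ in the same loss. For $s>d/4$ and small $\delta$, this is smaller by a power of $n$. No choice of complete-case learner or amount of undersmoothing closes the gap.

## 4 Discussion

An informative surrogate helps prediction in two ways. It reduces the imputation problem to $d$ dimensions, and its variation given $X$ averages away the estimation noise in $r$ of them. The second gain survives unknown indices and an arbitrarily rough propensity, up to the limit $n^{-2s/d+o(1)}$.

Several questions remain. First, Assumption 1 is ordinary positivity, which is stronger than the index-level positivity of Park et al., and the loss excludes the boundary of the covariate space. Second, the estimator searches a net and uses known smoothness. It establishes what is statistically possible, and we have not evaluated it numerically. Third, we have not determined the subpolynomial factor in the last term of the rate.

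## Supplemental Materials

### S1 Preliminaries

We use three published inequalities.

**(T1)** (Tropp, 2012.) Let $W_i$ be independent positive semidefinite $k\times k$ matrices. Suppose $\overline W=\sum EW_i$ is positive definite and $W_i\preceq t\overline W$. Then $\sum W_i\succeq\overline W/2$ with probability at least $1-ke^{-1/(8t)}$.

**(T2)** (Hsu, Kakade and Zhang, 2012.) Let $\epsilon$ have independent centered coordinates bounded by 2, and let $F$ be a matrix. With probability at least $1-e^{-t}$, we have $|F\epsilon|^2\le C(\|F\|_{\rm HS}^2+t\|F\|_{\rm op}^2)$.

**(T3)** (Pinelis, 1994.) Let $\zeta_1,\dots,\zeta_N$ be i.i.d. Euclidean vectors with $|\zeta_i|\le a$ and $E|\zeta_i|^2\le\tau^2$. With probability at least $1-2e^{-t}$, their average is within $C(\tau\sqrt{t/N}+at/N)$ of its mean. The constant is universal.

By a union bound and integration, (T2) and (T3) bound the second moment of a maximum over $|\mathcal L|$ instances, with $t$ replaced by $\log(2|\mathcal L|)$.

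We also need the volume bound

$$|S_j|\le C2^{-j(1+1/r)},\qquad\text{which gives}\qquad\sum_j(|S_j|L_j)^{1/2}\le C.\tag{3}$$

It is trivial for $r=1$. For $r\ge2$ and $z\in S_j$, multiply the $r$ inequalities $\prod_{i\ne k}t_i\le2^{1-j}$ to get $\prod_it_i\le2^{(1-j)r/(r-1)}$. Then apply Markov's inequality to the integrable function $\prod_it_i^{-(1-r^{-2})}$.

### S2 Proof of Theorem 1

The set $\mathcal Z_j$ is covered by at most $C(j+1)^{r-1}$ boxes that, after permuting and reflecting coordinates, have the form

$$I=[0,1/2]\times\prod_{i=2}^r[\tau_i,2\tau_i].$$

Here each $\tau_i\le1/4$ is a power of two and $\prod_{i\ge2}\tau_i\ge2^{-j-r+1}$. These coordinate changes preserve the class of functions $v_\theta$, so it suffices to treat one such box.

Choose $\eta>0$ with $\Lambda\eta\le1/4$ and $2\eta\le\operatorname{dist}(D',\partial D'')$. Let

$$F=\{y\in\ker B:\ |y|\le\eta,\ (Ay)_1\le0,\ |(Ay)_i|\le\tau_i/4\text{ for }i\ge2\}.$$

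Its $(p-d+r)$-dimensional volume is at least $c2^{-j}$. To see this, map the ball of radius $\eta/2$ in $\ker B$ by $y\mapsto((Ay)_i)_{i\ge2}$, and cover the image by $C2^j$ boxes with sides $\tau_i/4$. One box has a preimage in the ball of volume at least $c2^{-j}$. After subtracting one of its own points, this preimage satisfies every constraint of $F$ except possibly the sign constraint. By symmetry, the sign constraint removes at most half of the volume allowed by the other constraints.

Take $y$ uniform on $F$ and put $\xi=(-Ay,y)$, so that $\Gamma^\top\xi=0$. Construct $\xi'$ from $\Gamma'$ in the same way. Let $V$ be uniform on $I\times T$, with $V,\xi,\xi'$ independent.

The points $V+\xi$, $V+\xi'$ and $V+\xi+\xi'$ have first surrogate coordinate in $[0,1]$, and $i$th surrogate coordinate in $[\tau_i/2,5/8]$ for $i\ge2$. They therefore lie in $\mathcal Z_{j+2r}\times D''$. The density of $V+\xi$ at $(z,x)$ is at most

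$$\frac{P(y\in x-T)}{|I|H^p}\le\frac{C2^jH^{p-d+r}}{|I|H^p}=\frac{C2^j}{|I|H^{d-r}}.$$

The same bound holds for $V+\xi'$. It holds for $V+\xi+\xi'$ because convolution with a probability measure does not increase the supremum of a density. By (1),

$$Ev_\theta(V)^2\le\frac{C2^j}{|I|H^{d-r}}\int_{\mathcal Z_{j+2r}\times D''}v_\theta^2 .$$

Multiply by $|I|$ and sum over the boxes. ∎

### S3 Two lemmas

In this section $\theta$ ranges over the trigonometric pairs at a bandwidth $h$, a space of dimension at most $Ch^{-d}$.

**Lemma 1.** *Let $D',D''$ be as in Theorem 1. For all sufficiently small $h$, all $j\ge0$ and all $x\in D'$,*

$$\int_{\mathcal Z_j}v_\theta(z,x)^2dz+h^r\sup_{z\in\mathcal Z_j}v_\theta(z,x)^2\le CL_jh^{-(d-r)}\Big\{\int_{\mathcal Z_{j+3r}\times D''}v_\theta^2+\operatorname{pen}(\theta)\Big\}.$$

*Proof.* Reflections of $z$ preserve the penalty, so we may restrict to $z\in\mathcal Z_j\cap[0,1/2]^r$. Let $k$ be a bounded kernel on $[0,1]^{r+p}$ with integral one and vanishing moments of orders $1,\dots,\ell-1$. Put

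$$\overline v(\widetilde x)=\int k(y)\,v_\theta(\widetilde x+hy)\,dy .$$

Passing from $v_\theta$ to $v_\theta-\overline v$ multiplies the coefficient at frequency $\nu$ by $O\{(h|\nu|)^\ell\}$. The new coefficients thus have squared sum at most $C\operatorname{pen}(\theta)$. Cauchy–Schwarz gives

$$\sup(v_\theta-\overline v)^2\le Ch^{-d}\operatorname{pen}(\theta).$$

For each of the two summands, use Parseval's identity in $z$ over a full period, and then Cauchy–Schwarz over the remaining $d-r$ frequencies. This gives

$$\int_{[0,1]^r}(v_\theta-\overline v)^2dz\le Ch^{-(d-r)}\operatorname{pen}(\theta).$$

Next let $T=x+[0,h]^p$. Then

$$\overline v(z,x)^2\le Ch^{-r-p}\int_{(z+[0,h]^r)\times T}v_\theta^2 .$$

For $h\le1/4$ we have $z+[0,h]^r\subset\mathcal Z_{j+r}$. Hence both $\int\overline v^2dz$ and $h^r\sup_z\overline v^2$ are at most $Ch^{-p}\int_{\mathcal Z_{j+r}\times T}v_\theta^2$. Apply Theorem 1 with a cube intermediate between $D'$ and $D''$. ∎

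Define $D_1=[1/8,7/8]^p$ and

$$\|\theta\|_n^2=\frac1n\sum_{i\le N}R_iv_\theta(\widetilde X_i)^2+\operatorname{pen}(\theta).$$

**Lemma 2.** *Fix $\gamma\in(0,1)$ and $\Gamma,\Gamma'\in\mathcal G$. Suppose Assumptions 1 and 2 hold, $h$ is sufficiently small, and $L_jh^{-d}\le n^{1-\gamma}$. With probability at least $1-Cn\exp(-n^{\gamma/2}/C)$,*

$$\int_{\mathcal Z_{j+3r}\times D_1}v_\theta^2+\operatorname{pen}(\theta)\le C\|\theta\|_n^2\qquad\text{for all }\theta.$$

*Proof.* Fix an integer $J\ge2(1+2\ell)/\gamma$. Take closed cubes $D_1,\dots,D_{J+1}\subset[0,1]^p$, each in the interior of the next. Put

$$\Omega_k=\mathcal Z_{j+3rk}\times D_k,\qquad q_k(\theta)=\int_{\Omega_k}v_\theta^2+\operatorname{pen}(\theta),\qquad\lambda=n^{-\gamma/2}.$$

For $k\le J$, Lemma 1 gives $\sup_{\Omega_k}v_\theta^2\le Cn^{1-\gamma}q_{k+1}(\theta)$. Consider the independent quadratic forms

$$W_i(\theta)=\frac{R_i}{n}1\{\widetilde X_i\in\Omega_k\}v_\theta(\widetilde X_i)^2+\frac\lambda Nq_{k+1}(\theta),\qquad i\le N.$$

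Since $\pi_Rf\ge\rho/\Lambda^2$, their expected sum satisfies $\overline W\ge\Lambda^{-2}\int_{\Omega_k}v_\theta^2+\lambda q_{k+1}$. It follows that $W_i\le C\lambda\overline W$.

By (T1), with the stated probability,

$$q_k(\theta)\le C\|\theta\|_n^2+C\lambda q_{k+1}(\theta)\qquad\text{for all }k\le J\text{ and all }\theta.$$

Iterating gives $q_1\le C\|\theta\|_n^2+C\lambda^Jq_{J+1}$. Finally, Cauchy–Schwarz gives

$$\sup v_\theta^2\le Ch^{-d-2\ell}\operatorname{pen}(\theta)\le Cn^{1+2\ell}\operatorname{pen}(\theta).\tag{4}$$

The choice of $J$ therefore ensures $\lambda^Jq_{J+1}\le C\operatorname{pen}(\theta)$. ∎

### S4 Proof of Theorem 2

**Step 1: selection.** Let $\Gamma_0\in\mathcal L$ be nearest to $\Gamma^*$, and put $\Xi=\max_{\Gamma'\in\mathcal L}\|\widehat m_{\Gamma_0\Gamma'}-m\|$. The selection criterion is at most $2\Xi$ at $\Gamma_0$, and hence also at $\widehat\Gamma$. By symmetry of the pair estimators,

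$$\|\widehat m_{\widehat\Gamma\widehat\Gamma}-m\|\le\|\widehat m_{\widehat\Gamma\widehat\Gamma}-\widehat m_{\widehat\Gamma\Gamma_0}\|+\|\widehat m_{\Gamma_0\widehat\Gamma}-m\|\le3\Xi .$$

It remains to control $u=\widehat Q_{\Gamma_0\Gamma'}-Q$ uniformly in $\Gamma'$.

**Step 2: a good design event.** For $j\le j_*$ and large $n$, Assumption 4 gives $h_j\le h^{1/2}\le n^{-\delta/2}$ and

$$L_jh_j^{-d}\le C(\log n)^r\max(h^{-d},h^{-s-d/2})\le n^{1-\delta/3}.\tag{5}$$

Let $\mathcal E$ be the event that $\sum_{i\le N}R_i\le2n$ and that the conclusion of Lemma 2 holds at bandwidth $h_j$ for every $j\le j_*$ and every pair $(\Gamma_0,\Gamma')$. Then $P(\mathcal E^c)\le C\exp(-n^{\delta/7})$.

This event depends only on $(\widetilde X_i,R_i)_{i\le N}$. Given these variables, the errors $\epsilon_i=R_i\{Y_i-Q(\widetilde X_i)\}$ are independent, centered and bounded by 2.

**Step 3: the penalized fit.** Multiply $g$ by a fixed smooth cutoff equal to one on $[-1-\Lambda\sqrt p,\,1+\Lambda\sqrt p]^d$, and periodize it. The smooth dyadic frequency blocks of the result have supremum norm $O(2^{-is})$. A smooth frequency truncation at $1/h_j$ therefore yields $\theta^0=(G,0)$ with

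$$\sup_\Omega|v_{\theta^0}-Q|\le C(h_j^s+\Delta),\qquad\operatorname{pen}(\theta^0)\le Ch_j^{2s}.$$

Equip the pairs $(y,\theta)$, $y\in\mathbb R^N$, with the squared norm $|y|^2+\operatorname{pen}(\theta)$. The penalized fit is the orthogonal projection of $(n^{-1/2}(R_iY_i)_i,0)$ onto the subspace of pairs $(n^{-1/2}(R_iv_\theta(\widetilde X_i))_i,\theta)$. Consequently, on $\mathcal E$,

$$\widehat\theta-\theta^0=\theta^1+n^{-1/2}\Phi\epsilon,\qquad\|\theta^1\|_n\le C(h_j^s+\Delta),\qquad\|\widehat\theta\|_n^2\le2.\tag{6}$$

Here $\theta^1$ and the linear map $\Phi$ do not depend on $\epsilon$, and $\|\Phi y\|_n\le|y|$.

**Step 4: the averaged error.** Let $b(x)$ be the vector of a Lebesgue-orthonormal basis of the piecewise polynomials, with each element supported on one cell. It has at most $CH^{-p}$ entries, and $|b(x)|^2\le CH^{-p}$.

Put $Mw=\int b(x)w(z,x)f(z,x)\,dz\,dx$, and let $M_T$ collect the entries belonging to the cell $T$. For any $S\subset[0,1]^r$, Bessel's inequality and Cauchy–Schwarz give

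$$|M_T(1_Sw)|^2\le\Lambda^2|S|\int_{S\times T}w^2.\tag{7}$$

On $\mathcal E$, consider the map $\theta\mapsto M(1_{S_j}v_\theta)$, with the norm $\|\cdot\|_n$ on its domain. By (7) and Lemma 2, its squared operator norm is at most $C|S_j|$. Taking the better of Theorem 1 and Lemma 1, we also have

$$\int_{S_j\times T}v_\theta^2\le CL_jH^p\max(h,H)^{-(d-r)}\|\theta\|_n^2 .$$

Together with (7), this bounds the norm of each coordinate of the map. Summing over coordinates, its squared Hilbert–Schmidt norm is at most $C|S_j|L_j\max(h,H)^{-(d-r)}$.

Since $h_j^{2s}=2^jh^{2s}$, (6), (7) and (T2) give

$$E\Big[1_{\mathcal E}\max_{\Gamma'}|M(1_{S_j}u)|^2\Big]\le C|S_j|L_j\varepsilon^2 .$$

The complement of $\mathcal Z_{j_*}$ has volume at most $Ch^s$, and $u=-Q$ there. By (7), it contributes at most $Ch^s$ to $|Mu|$. Minkowski's inequality and (3) now yield

$$E\Big[1_{\mathcal E}\max_{\Gamma'}|Mu|^2\Big]\le C\varepsilon^2.\tag{8}$$

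**Step 5: sampling error in the second step.** On $\mathcal E$, the two lemmas and (5) give $\sup_{S_j\times D}v_\theta^2\le Cn^{1-\delta/3}\|\theta\|_n^2$. By (6), it follows that $u^2\le Cn^{1-\delta/3}$ on $[0,1]^r\times D$.

The same bound shows that the map $\theta\mapsto v_\theta\in L_2(S_j\times D)$ has squared Hilbert–Schmidt norm at most $Cn^{1-\delta/3}$. Its operator norm is at most $C$. Applying (6) and (T2), and summing over the $O(\log n)$ layers, we get

$$E\Big[1_{\mathcal E}\max_{\Gamma'}\int_{[0,1]^r\times D}u^2\Big]\le C(h^s+\Delta^2+n^{-\delta/3})\log n .$$

Let $\widehat Mw=N^{-1}\sum_{i>N}b(X_i)w(\widetilde X_i)$. Apply (T3) conditionally on the first half of the sample. Using Assumption 4 and $n\le N$,

$$\begin{aligned}E\Big[1_{\mathcal E}\max_{\Gamma'}|(\widehat M-M)u|^2\Big]&\le\frac{C\log^2n}{NH^p}\Big(h^s+\Delta^2+n^{-\delta/3}+\frac{n^{1-\delta/3}}N\Big)\\&\le\frac C{NH^p}+C\Delta^2.\end{aligned}\tag{9}$$

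**Step 6: conclusion.** By (T1), the matrix $N^{-1}\sum_{i>N}b(X_i)b(X_i)^\top$ is at least $I/(2\Lambda)$, except with probability $C/N$. On that event, $\|\widehat Kw\|\le2\Lambda|\widehat Mw|$ for every $w$.

Let $m_H$ be the piecewise Taylor approximation of $m$, so that $\sup_D|m-m_H|\le CH^\alpha$. On the same event,

$$\widehat m_{\Gamma_0\Gamma'}-m=\widehat Ku+\widehat K(Q-m_H)+(m_H-m).$$

Because $M(Q-m_H)=M(m-m_H)$, we have $E|\widehat M(Q-m_H)|^2\le CH^{2\alpha}+C/(NH^p)$. Combine this with (8), (9) and Step 1. After clipping, the exceptional events contribute at most $C/n$. This proves the first claim.

For known $K$, repeat Steps 1–4 with $K$ in place of both $\widehat K$ and $M$. The analogue of (7) is

$$|K(1_Sw)(x)|^2\le C|S|\int_Sw(z,x)^2dz .$$

The two lemmas then bound the squared operator and Hilbert–Schmidt norms by $C|S_j|$ and $C|S_j|L_jh^{-(d-r)}$. Clipping is unnecessary. Indeed, (4) gives $\sup\widehat Q_{\Gamma\Gamma'}^2\le Cn^{2\ell}\sum_{i\le N}R_i$, so $\mathcal E^c$ contributes at most $C/n$ by Cauchy–Schwarz. ∎

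### S5 Proofs of Theorem 3 and Corollary 1

It suffices to prove each term of Theorem 3 separately. Throughout, $Y\in\{-1,1\}$ has conditional mean $Q$, and $B$ selects the first $d-r$ covariates. The surrogates are then informative in the conditional independence sense of Park et al.

**The two nonparametric terms.** Take $\pi_R=\rho$ and $A=0$, and consider two submodels indexed by a function $\vartheta$.

- In the first, $f=1+\vartheta(x)\cos(2\pi z_1)$ and $Q=c_0\cos(2\pi z_1)$ for a small constant $c_0$. Then $m=c_0\vartheta/2$. Put $(\gamma,k,n')=(\alpha,p,N)$.
- In the second, $d>r$, $f=1$ and $Q=m=\vartheta(x_1,\dots,x_{d-r})$. Put $(\gamma,k,n')=(\sigma,d-r,n)$.

Let $w=(n')^{-1/(2\gamma+k)}$. Take $\vartheta$ to be a signed sum of order $w^{-k}$ disjoint smooth bumps in $[1/4,3/4]^k$, each of width $w$ and height $cw^\gamma$. For small $c$ these laws belong to $\mathcal P$. Changing one sign gives a Kullback–Leibler divergence of $O(n'w^{2\gamma+k})=O(1)$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives $\mathcal M\ge cw^{2\gamma}$. When $d=r$, the second term equals $1/n$ and is covered by the next case.

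**The logarithmic term.** Let $L=\lfloor n^{1/(4\sigma)}\rfloor$, $a=c(\log n/n)^{1/2}$, $\pi_R=\rho$ and $f=1+\frac12\cos(2\pi Lz_1)$. For integers $1\le k\le L/2$, put

$$Q_k=a\cos\{2\pi L(z_1+2kx_1/L)\},\qquad\text{so that}\qquad m_k=\tfrac a4\cos(4\pi kx_1).$$

These laws lie in $\mathcal P$ for large $n$, because $2k/L\le1$ and $aL^\sigma\to0$. The $m_k$ are orthogonal on $D$ and have norms of order $a$. The pairwise divergences are at most $Cna^2$, which is a small multiple of $\log L$. Fano's lemma gives $\mathcal M\ge c\log n/n$. Only the index varies in this family.

**The roughness term.** We compare two mixtures, in the spirit of Robins and Ritov (1997) and Robins et al. (2009). Matching moments within sparsely occupied cells follows Shen et al. (2020).

Fix an integer $q\ge1/\delta$ and a smooth $\chi\ge0$ supported in $(0,1)$ with $\sum_{i\in\mathbb Z}\chi(t-i/2)=1$. Take $A=0$, so that the index is $u=(z,x_1,\dots,x_{d-r})$. Let $1/w$ be a multiple of $2^{d-1}$.

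Tile each slab $iw\le u_1<(i+1)w$ of $\mathbb R^d$ by cubes of side $w$. In slab $i$, offset the grid in the last $d-1$ coordinates by $wo_i$, where $o_i$ runs cyclically through $\{0,1/2\}^{d-1}$. Give each cube an independent uniform phase $\zeta\in[0,2\pi)$. In its local coordinates $y\in[0,1)^d$, set

$$\varphi=4\pi y_1+\zeta,\qquad\lambda=1+\tfrac12\cos\varphi,\qquad Q_\pm=\pm c_0w^s\,\frac{\cos(q\varphi)}{\lambda}\prod_{i=1}^d\chi(y_i),$$

$$f=1-\rho+\rho\lambda,\qquad\pi_R=\rho\lambda/f .$$

Then $X$ is uniform, $P(R=1)=\rho$, $1/2\le f\le3/2$ and $\rho/2\le\pi_R\le1$. The links lie in $\mathcal H^s(\Lambda)$ if $c_0$ is small, depending on $q$.

To compute $m_\pm$, note that the integral of $\chi$ against a function of period $1/2$ is half the mean of that function. Also, the average of $\prod_{i\ge2}\chi(y_i)$ over $2^{d-1}$ consecutive slabs is $2^{1-d}$. Hence, for every choice of phases, $m_\pm$ is the constant

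$$m_\pm=\pm2^{-d}(1-\rho)c_0\kappa_qw^s,\qquad\kappa_q=\frac1{2\pi}\int_0^{2\pi}\frac{\cos(q\varphi)}{1+\frac12\cos\varphi}\,d\varphi=\frac2{\sqrt3}(\sqrt3-2)^q\ne0 .$$

All these laws therefore belong to $\mathcal P$.

A nonrespondent contributes the factor $1-\rho$ to the likelihood. A respondent contributes

$$\frac\rho2\Big\{\lambda\pm Yc_0w^s\cos(q\varphi)\prod_i\chi(y_i)\Big\}.$$

The mixture likelihood factorizes over cubes. Expand the product in a cube with at most $q$ respondents. Terms with an even number of signed factors agree under the two mixtures. In any other term, the signed factors have a product whose frequencies in $\zeta$ are odd multiples of $q$, while the remaining factors have total degree at most $q-1$. Such a term integrates to zero.

The two mixture densities thus agree unless some cube holds more than $q$ respondents. That event has probability at most $Cw^{-d}(3nw^d)^{q+1}$. This is at most $1/2$ when $w^{-d}$ is a large constant multiple of $n^{1+1/q}$. Testing between the two mixtures gives

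$$\mathcal M\ge cw^{2s}\ge cn^{-2s(1+\delta)/d}.$$

This proves Theorem 3. ∎

For Corollary 1 it suffices to take $\delta$ small. Under the tuning (2), $\max(h,H)\ge cn^{-1/(2\sigma+d-r)}$, so $\max(h,H)^{-(d-r)}/n\le Ce_n$. Also $\Delta\le1/n$ and $\log(2|\mathcal L|)\le C\log n$. Theorem 2 gives the upper bound, and Theorem 3 gives the lower bound. ∎

### S6 Proof of Theorem 4

Let $\mathcal R$ denote the maximal risk of $K\widetilde Q$. Suppose $|\phi|\le1$ and $\int\phi(z,x)\,dz=0$ for every $x$. Consider the two populations

$$f_\pm=1\pm\phi/4,\qquad\pi_R=\rho/f_\pm .$$

The respondents are uniform on $\Omega$ in both, so the law of the complete cases depends on $Q$ alone. The two averaging operators differ by $w\mapsto\frac12\int w\phi\,dz$. Whenever both laws lie in $\mathcal P$, it follows that

$$E\Big\|\int(\widetilde Q-Q)\phi\,dz\Big\|^2\le16\mathcal R.\tag{10}$$

**Alternatives.** Let $\beta=\partial_1\beta_0\not\equiv0$, where $\beta_0$ is smooth and supported in $(0,1)^d$, and $|\beta|\le1$. Put $k=\lceil n^{2/(4s+d)}\rceil$ and $a=c_0k^{-s}$. For a vector of signs $\xi$, let $g_\xi$ be the $\mathbb Z^d$-periodic extension of

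$$\sum_{i\in\{0,\dots,k-1\}^d}\xi_i\,\beta(ku-i).$$

Draw $A$ with independent entries uniform on $[0,1/p]$, so that $\|A\|_{\rm op}\le1$. Define

$$\phi_{A,\xi}(z,x)=g_\xi(z+Ax),\qquad W(A)=\max_\xi\Big|\int_{[0,1]^d\times D}\widetilde Q\,\phi_{A,\xi}\Big| .$$

Let $P_{A,\xi}$ be the complete-case law with $Q=a\phi_{A,\xi}$, and let $P_0$ be the one with $Q=0$. With $\phi=\phi_{A,\xi}$, both populations have constant $m$, so they lie in $\mathcal P$ for small $c_0$.

Put $\kappa=|D|\int\beta^2$, so that $\int_{[0,1]^d\times D}Q\phi_{A,\xi}=\kappa a$. By (10) and Markov's inequality,

$$P_{A,\xi}\{W(A)\le\kappa a/2\}\le C\mathcal R/a^2.\tag{11}$$

**The null law.** For $\nu\in\mathbb Z^d\setminus\{0\}$, let $F_\nu(x)=1_D(x)\int\widetilde Q(z,x)e^{2\pi\mathrm i\nu^\top z}dz$. Applying (10) with $Q=0$ and $\phi$ a sine or cosine gives $E_0\|F_\nu\|^2\le32\mathcal R$.

The density of $A^\top\nu$ is at most $C|\nu|^{-p}\le C|\nu|^{-d}$. Plancherel's theorem therefore gives

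$$E_AE_0\Big|\int F_\nu(x)e^{2\pi\mathrm i\nu^\top Ax}dx\Big|^2\le C|\nu|^{-d}\mathcal R .$$

Put $w_\nu=|\nu|^2/k^2+k^2/|\nu|^2$. The function $g_\xi$ has gradient $O(k)$, and it is a partial derivative of a periodic function of size $O(1/k)$. It thus has mean zero, and its Fourier coefficients satisfy $\sum_{\nu\ne0}w_\nu|g_{\xi,\nu}|^2\le C$ uniformly in $\xi$. Expanding $g_\xi$ and applying Cauchy–Schwarz,

$$E_AE_0W(A)^2\le C\mathcal R\sum_{\nu\ne0}\frac{|\nu|^{-d}}{w_\nu}\le C\mathcal R .$$

Consequently

$$E_AP_0\{W(A)>\kappa a/2\}\le C\mathcal R/a^2.\tag{12}$$

**Comparison.** Let $\overline P_A$ be the average of $P_{A,\xi}$ over uniform signs. The usual second-moment calculation (Ingster and Suslina, 2003) gives

$$1+\chi^2(\overline P_A,P_0)=E_{\xi,\xi'}\Big(1+\rho a^2k^{-d}\textstyle\int\beta^2\,\sum_i\xi_i\xi_i'\Big)^{2N}\le\exp(Cn^2a^4k^{-d})\le\exp(Cc_0^4).$$

For small $c_0$, the total variation distance is at most $1/2$ for every $A$. The probabilities in (11) and (12), averaged over $A$ and $\xi$, must then sum to at least $1/2$. Hence $\mathcal R\ge ca^2\ge cn^{-4s/(4s+d)}$. ∎
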